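# SECOND AND HIGHER ORDER DISTRIBUTED METHODS WITH A NEARLY MINIMAL NUMBER OF WORKING NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ nodes that minimize the average of their convex costs with the help of a fusion center, and ask how many of them can stay idle without slowing convergence. The costs have $M$-Lipschitz derivatives of order $q\ge2$ (a Hölder condition covers non-integer $q$), and a solution has norm at most $R$. A working node reports its derivatives up to order $\lceil q\rceil$ at one point per round. Message sizes and computation at the center are not charged. For accuracy $\epsilon$, let $\kappa=MR^{q+1}/\epsilon\ge1$ and $\sigma=2/(3q+1)$. We give a randomized method with idling that uses, in expectation and up to logarithmic factors, $\kappa^\sigma$ rounds and $N+N^{1-\sigma}\kappa^\sigma$ node activations. In high dimension, no randomized method improves either count by more than logarithmic factors. Thus, up to such factors, the fraction of nodes that must work to retain the optimal rate is $\min\{N,\kappa\}^{-\sigma}$. The activation count was known for first and second order methods. We show that the type of variance bound used there fails for every $q>3$, and replace it with a constant-factor approximation of convex functions by lower models.

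***Index Terms***— Distributed optimization, idling, tensor methods, finite sums, oracle complexity, lower bounds.

## 1. INTRODUCTION

We study problems in which each of $N$ nodes knows one convex cost and the average cost is to be minimized. Motivated by variable sample size methods [3], Jakovetić, Krklec Jerinkić, Krejić and Bajović [1] let each node work at iteration $k$ only with probability $p_k$. For one first order and one second order method, they found that linear convergence survives if $p_k\to1$ quickly, and their second order simulation saved about 20% of the activations. The extended paper [2] leaves the savings unquantified. The underlying question is: *what is the smallest fraction of working nodes with which a method of a given order can converge as fast as the best method that never idles?*

In this paper, we answer this question up to logarithmic factors for every smoothness order $q\ge2$. Our setting differs from that of [1]: it has a fusion center, unrestricted messages and a non-monotone schedule. With $\kappa$ and $\sigma$ as above, Theorem 1 attains
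$$\widetilde O(\kappa^\sigma)\ \text{rounds}\qquad\text{and}\qquad \widetilde O(N+N^{1-\sigma}\kappa^\sigma)\ \text{activations}$$
simultaneously. Theorem 2 shows that both are necessary in high dimension. In particular, this determines the oracle complexity of convex finite sums at every such order, up to logarithmic factors.

Without idling, the optimal number of rounds is of order $\kappa^\sigma$ [4–7], even for randomized parallel methods [8]. For $q=1$, the count $N+\sqrt{N\kappa}$ is classical [9, 10]. For $q=2$, Tsedenov and Kovalev [11] obtain the tight term $N^{6/7}\kappa^{2/7}$ under average smoothness and convexity. Closest to our work, Zhang, Chen, Li and Zhang [12] give a near-optimal method for $q=2$ with individually smooth and convex costs, so we claim no novelty for that activation count. Tight higher order bounds are known for nonconvex sums [13]. We know of none in the literature for convex sums with $q>2$.

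Variance reduction for convex costs, including [12], rests on *self-bounding* inequalities, which bound the squared error of a predicted gradient by a Bregman divergence. Section 6 shows that, for $q>3$, no prediction from the derivatives at a reference point satisfies such an inequality. We instead prove that each cost, measured from a tangent plane, is within a constant factor of the sum of two convex functions (Lemma 2). The first may be very steep, but the center knows it. The second is unknown, but smooth enough to be sampled. Repeatedly minimizing this approximation converges linearly, and a constant number of tangent planes per node suffices at each repetition (Lemma 3).

Several other ingredients are borrowed. We use acceleration over small balls [14], contracting proximal steps [15], the amortized count of inner steps of [5], minibatch proximal steps [16], control variates [17], and leave-one-out stability [18]. Converting constant-factor approximations into high accuracy is in the spirit of iterative refinement [19].

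Section 2 gives the model, Section 3 the method, and Section 4 its analysis. Section 5 proves the lower bounds, Section 6 gives the counterexample, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced tensor norm, $\mathbb B(o,r)$ is a closed ball, and $a_+=\max\{a,0\}$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $q$ and may change between lines. The notation $\widetilde O$ also hides logarithmic factors.

## 2. MODEL AND IDLING MECHANISM

**Optimization model.** Fix a real $q\ge2$ and let $\bar q=\lceil q\rceil$. The problem is
$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
Each $f_i$ is convex, $\bar q$ times differentiable, and satisfies
$$\|D^{\bar q}f_i(x)-D^{\bar q}f_i(y)\|\le M\|x-y\|^{q+1-\bar q}.$$
No bound on the size of the derivatives is assumed. Problem (1) has a solution $x^\star$ with $\|x^\star\|\le R$. We seek an *$\epsilon$-solution*, i.e., a point with $f(x)\le f(x^\star)+\epsilon$, where $\epsilon\le MR^{q+1}$. The parameters are known, and we set
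$$\kappa=MR^{q+1}/\epsilon,\qquad \sigma=2/(3q+1).$$
In the algorithms and proofs we rescale to $M=R=1$. The Taylor polynomial $T_{i,w}$ of $f_i$ at $w$, of degree $\bar q$, then satisfies
$$\|D^j(f_i-T_{i,w})(x)\|\le\|x-w\|^{q+1-j},\qquad j=0,1,2. \tag{2}$$

**Network model.** Nodes communicate with a fusion center, whose computation and message sizes are unrestricted. On a connected network of diameter $\mathcal D$, one node can act as the center. Routing along shortest paths multiplies our upper bounds by $O(\mathcal D)$, even if relaying counts as working. Our lower bounds hold on every network, since a center can simulate it.

**Time model and idling mechanism.** In a *round*, each working node $i$ receives a point $w$ and *evaluates* there, i.e., returns $T_{i,w}$. This is one *activation*. Idle nodes do nothing.

The lower bounds allow any rule for selecting working nodes. Our method alternates between rounds in which all nodes work and iterations with the mechanism of [1]. At such an iteration $k$, each node joins a set $S_k$ with probability $p$, independently across nodes and iterations. The iteration consists of several rounds, in which only nodes in $S_k$ work. All these rounds are counted.

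## 3. DISTRIBUTED METHOD OF ORDER $q$

Let $\alpha\in(0,1/3]$ be the allowed failure probability, and put $\Lambda=\log(2N\kappa/\alpha)$ and
$$\chi=\min\{N,\kappa\},\quad p=\chi^{-\sigma},\quad \tau_0=(\chi/\kappa)^\sigma,\quad r=\tfrac14\tau_0^{3/2},\quad \delta=r^{q-1},\quad \lambda=\delta/\chi. \tag{3}$$
Call a positive number *moderate* if its logarithm is $O(\Lambda)$ in absolute value. The numbers in (3) are moderate. All tolerances are fixed from the outermost loop inward and will also be moderate.

**Local problems.** The method reduces (1) to problems of the form
$$\text{minimize}\quad F=\psi+f\quad\text{over }X\subseteq\mathbb B(o,r). \tag{4}$$
Here $X$ is nonempty, compact and convex, and $\psi$ is a known $\lambda$-strongly convex quadratic. Let $W=\mathbb B(o,2r)$. For $w,z\in W$, define
$$
\begin{aligned}
t_{i,z}(x)&=f_i(z)+\langle\nabla f_i(z),x-z\rangle,\\
t_{i,w,z}(x)&=T_{i,w}(z)+\langle\nabla T_{i,w}(z),x-z\rangle-7r\|z-w\|^q,\\
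\ell_{i,w}(x)&=\max_{z\in W}t_{i,w,z}(x).
\end{aligned}
$$
One evaluation at $w$ determines the convex function $\ell_{i,w}$. By (2), on $X$ we have
$$t_{i,z}-14r\|z-w\|^q\le t_{i,w,z}\le t_{i,z},\qquad t_{i,w}\le\ell_{i,w}\le f_i. \tag{5}$$

Given $w_{i1},\dots,w_{iK}\in W$, let
$$a_i=\frac1K\sum_{j=1}^Kt_{i,w_{ij}},\qquad \ell_i=\frac1K\sum_{j=1}^K\ell_{i,w_{ij}},$$
$$g_i(x)=\min_{y\in W}\Big\{f_i(y)-a_i(y)+\frac\delta2\|x-y\|^2\Big\}. \tag{6}$$
Denote the minimizer in (6) by $y_i(x)$. By the standard properties of Moreau envelopes, $y_i$ is $1$-Lipschitz, $g_i$ is convex, and $\nabla g_i(x)=\delta(x-y_i(x))$ is $\delta$-Lipschitz. Our *surrogate* for $F$ is
$$\Psi=h+\frac1{2N}\sum_ig_i,\qquad h=\psi+\frac1{2N}\sum_i(\ell_i+a_i). \tag{7}$$
The center knows $h$.

**Algorithm 1** (local problem). Require a tolerance $\zeta$ and the constant $K$ of Lemma 3.

1. All nodes evaluate at $o$. Set $m_i=\ell_{i,o}$.
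2. The center finds finitely supported distributions $\pi_i$ on the affine pieces $t_{i,w,z}$ of $m_i$ such that
$$\min_X\Big(\psi+\frac1N\sum_i\mathbb E_{\pi_i}t_{i,w,z}\Big)=\min_X\Big(\psi+\frac1N\sum_im_i\Big).$$
3. For each $i$, it independently draws $K$ pieces from $\pi_i$ and calls their $z$-points $w_{i1},\dots,w_{iK}$. Node $i$ evaluates at these points. This defines $\Psi$.
4. Using idling, find $\hat x\in X$ with $\mathbb E[\Psi(\hat x)\mid\Psi]\le\min_X\Psi+\zeta$.
5. For each $i$, find $\hat y_i\in W$ with $\|\hat y_i-y_i(\hat x)\|^2\le\zeta$ and evaluate there. Set $m_i=\max\{\ell_{i,w_{i1}},\dots,\ell_{i,w_{iK}},\ell_{i,\hat y_i}\}$.
6. Repeat steps 2–5 a total of $O(\Lambda)$ times, and return the last $\hat x$.

The distributions in step 2 exist by the optimality condition for the right-hand side, because every subgradient of $m_i$ is a finite convex combination of slopes of active pieces. Steps 4 and 5 are implemented in Lemma 7. Evaluating $\ell_{i,w}$ is a nonconcave maximization, and we do not claim that the center runs in polynomial time.

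**Acceleration.** The next scheme is used both in step 4 and to reduce (1) to (4). Let $\Phi$ be continuous and $\mu$-strongly convex, $\mu\ge0$, on a compact convex set $Z$ of diameter at most $D$.

**Algorithm 2** (one epoch). Require $x_0\in Z$, $B>0$ and $\tau\in(0,1]$.

1. Set $z_0=x_0$, $n=\lceil16/\tau\rceil$ and $\nu=\tau^{-2}\max\{\mu,B/D^2\}$. Perform steps 2–4 for $k=0,\dots,n-1$.
2. Set $\bar x_k=(1-\tau)x_k+\tau z_k$ and $Y_k=(1-\tau)x_k+\tau Z$.
3. Draw a continuous convex function $\Phi_k$ with conditional mean $\Phi$. Let $u_k$ denote the minimizer of $J_k=\Phi_k+\frac\nu2\|\cdot-\bar x_k\|^2$ on $Y_k$.
4. Find an approximation $x_{k+1}\in Y_k$ of $u_k$, and define $z_{k+1}\in Z$ by $x_{k+1}=(1-\tau)x_k+\tau z_{k+1}$.
5. Return $\frac1n\sum_{k=1}^nx_k$.

The complete method runs such epochs with $\Phi_k=\Phi=f$ and $\tau=\tau_0$, halving $B$ after each. It finds each $x_{k+1}$ through calls to Algorithm 1, as specified in Section 4.5.

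**Theorem 1.** *In the model of Section 2, for every $q\ge2$ and every dimension $d$, the method returns an $\epsilon$-solution with probability at least $1-\alpha$. Its expected numbers of rounds and activations are, respectively,*
$$O(\kappa^\sigma\Lambda^6)\qquad\text{and}\qquad O\big((N+N^{1-\sigma}\kappa^\sigma)\Lambda^6\big).$$

For $\kappa\ge N$, the method therefore saves a factor of about $N^\sigma$ in activations over an optimal method without idling, at a logarithmic price in rounds.

## 4. CONVERGENCE ANALYSIS

### 4.1. The surrogate is a constant-factor approximation

We use the equivalence of norms on polynomials in the following form.

**(P)** If a univariate polynomial of degree at most $\bar q$ is bounded in absolute value by $E$ on $[0,1/2]$, then its coefficients are bounded in absolute value by $CE$.

**Lemma 1.** *For any $w\in\mathbb R^d$, let $\phi(v)=f_i(w+v)-f_i(w)-\langle\nabla f_i(w),v\rangle$. Then, for $|s|\ge1$,*
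$$\phi(sv)\le C|s|^{q+1}\big(\phi(v)+\|v\|^{q+1}\big).$$

*Proof.* By (2), $s\mapsto\phi(sv)$ differs from a polynomial of degree at most $\bar q\le q+1$ by at most $\|sv\|^{q+1}$. On $[0,1]$, convexity gives $0\le\phi(sv)\le\phi(v)$. Apply (P). ∎

**Lemma 2.** *There is a constant $C_0\ge1$ such that, for all $w\in W$, $x\in X$ and $y\in\mathbb R^d$,*
$$(f_i-t_{i,w})(x)\le C_0\Big[(\ell_{i,w}-t_{i,w})(x)+(f_i-t_{i,w})(y)+\frac\delta2\|x-y\|^2\Big].$$

*Proof.* Translate $w$ to $0$ and subtract $t_{i,w}$ from all functions. Write $\phi$, $\ell$ and $t_z$ for the resulting cost, lower model and tangent planes. Then $\phi\ge0$, $\phi(0)=0$, $\nabla\phi(0)=0$ and $\ell\ge0$. Put
$$u=x-y,\qquad e=\phi(y)+\delta\|u\|^2.$$
We must show $\phi(x)\le C(\ell(x)+e)$.

If $\|u\|\ge r$, then (5) with $z=x$ gives $\phi(x)\le\ell(x)+C\delta r^2$, which suffices. Assume now $\|u\|\le r$, so that $\|y\|\le4r$.

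*Step 1.* We claim that, whenever $\|v\|\le\|u\|$,
$$\phi(y\pm v)\le C_1(\phi(v)+e),\qquad \langle\nabla\phi(v),y\rangle\ge-C_1(\phi(v)+e). \tag{8}$$
Let $E=\phi(v)+e$ and consider the second difference
$$\Theta(s)=\phi(sy+v)+\phi(sy-v)-2\phi(sy)\ge0.$$
For $s\in[0,1/2]$, convexity and Lemma 1 give
$$\phi(sy\pm v)\le\tfrac12\phi(2sy)+\tfrac12\phi(\pm2v)\le CE,$$
and hence $\Theta(s)\le CE$.

Let $Q(s)$ be the same second difference for the Taylor polynomial of $\phi$ at $0$. By (2) with $j=2$,
$$|\Theta(s)-Q(s)|\le(5r)^{q-1}\|v\|^2\le Ce\qquad(0\le s\le1).$$
By (2) with $j=1$, and because $q\ge2$,
$$|\Theta'(0)-Q'(0)|\le8r\|v\|^q\le8e.$$
Applying (P) to $Q$ now gives $\Theta(1)\le CE$ and $|\Theta'(0)|\le CE$.

Since $\phi\ge0$, we have $\phi(y\pm v)\le\Theta(1)+2\phi(y)\le CE$. Moreover, by convexity,
$$\langle\nabla\phi(v),y\rangle=\Theta'(0)-\langle\nabla\phi(-v),y\rangle\ge\Theta'(0)-\phi(y-v)\ge-CE.$$
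This proves (8).

*Step 2.* Fix $v=u/(C_1+1)$, so that $x-v=C_1v+y$. Using $\langle\nabla\phi(v),v\rangle\ge\phi(v)$ and (8),
$$t_v(x)\ge(C_1+1)\phi(v)-C_1(\phi(v)+e)=\phi(v)-C_1e.$$
On the other hand, (8) applied to $u$, followed by Lemma 1, gives
$$\phi(x)\le C_1(\phi(u)+e)\le C(\phi(v)+e).$$
It remains to show $t_v(x)\le\ell(x)+Ce$.

*Step 3.* The point $v$ may lie outside $W$, so let $z=v+\beta(x-v)$ with $\beta=\|v\|/r\le1$. Then
$$\|z-o\|\le(1-\beta)(2r+\|v\|)+\beta r\le2r,\qquad \|z\|\le\|v\|+3\beta r=4\|v\|.$$
By convexity, moving the point of tangency toward $x$ cannot decrease the tangent's value at $x$. Hence (5) yields
$$t_v(x)\le t_z(x)\le\ell(x)+14r(4\|v\|)^q\le\ell(x)+Ce. \qquad∎$$

Take $y=y_i(x)$ in Lemma 2 and average over $w=w_{i1},\dots,w_{iK}$. This gives $f_i-a_i\le C_0(\ell_i-a_i+g_i)$ on $X$. Also, $\ell_i\le f_i$ and $a_i+g_i\le f_i$ on $X$. With $\theta=1/(4C_0)$, we conclude that
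$$(1-2\theta)\Big(\psi+\frac1N\sum_ia_i\Big)+2\theta F\ \le\ \Psi\ \le\ F\qquad\text{on }X. \tag{9}$$

### 4.2. A constant number of tangent planes suffices

Condition on the history up to step 3 of a pass of Algorithm 1. Put
$$F_{\min}=\min_XF,\qquad G=F-F_{\min},\qquad \Gamma=F_{\min}-\min_X\Big(\psi+\frac1N\sum_im_i\Big)\ge0,$$
and let $\bar a_i=\mathbb E_{\pi_i}t_{i,z}$. By step 2 and (5),
$$\psi+\frac1N\sum_i\bar a_i\ge F_{\min}-\Gamma\qquad\text{on }X. \tag{10}$$
The sampling error is the affine function $A=\frac1N\sum_i(\bar a_i-a_i)$. Let $\Xi=\max_X(A-\theta G)$.

**Lemma 3.** *For a sufficiently large $K$ depending only on $q$, we have $\mathbb E\,\Xi\le\theta\Gamma$.*

*Proof.* Write $b_{ij}=\bar a_i-t_{i,w_{ij}}$, so that $A=\frac1{NK}\sum_{i,j}b_{ij}$. Let $\tilde x$ maximize $A-\theta G$ on $X$, and let $\tilde x_{ij}$ be the maximizer when the term $b_{ij}$ is omitted. Put $H_{ij}=b_{ij}(\tilde x)-b_{ij}(\tilde x_{ij})$. Since $\tilde x_{ij}$ is independent of $b_{ij}$, which has mean zero,
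$$\mathbb EA(\tilde x)=\frac1{NK}\sum_{i,j}\mathbb EH_{ij}.$$

Fix $i,j$. Let $v=\tilde x_{ij}-\tilde x$, and let $\phi$ be as in Lemma 1 with base point $\tilde x$. Optimality of the two points gives
$$\theta\Big(\frac{\phi(v)}N+\frac\lambda2\|v\|^2\Big)\le(\theta G-A)(\tilde x_{ij})-(\theta G-A)(\tilde x)\le\frac{H_{ij}}{NK}.$$
As $N\lambda\ge\delta$, it follows that
$$\phi(v)+\frac\delta2\|v\|^2\le\frac{H_{ij}}{\theta K}. \tag{11}$$

Set $s=2+4/\theta$. Every affine function $a\le f_i$ on $\mathbb R^d$ satisfies
$$\pm s\langle\nabla a-\nabla f_i(\tilde x),v\rangle\le(f_i-a)(\tilde x)+\phi(\pm sv).$$
Apply this to $\bar a_i$ and $t_{i,w_{ij}}$ with opposite signs. Lemma 1, the bound $\|v\|\le2r$, and (11) give
$$H_{ij}\le\frac{(2f_i-\bar a_i-t_{i,w_{ij}})(\tilde x)}s+\frac{Cs^q}{\theta K}H_{ij}.$$
Choose $K\ge2Cs^q/\theta$ and move the last term to the left. Averaging over $i,j$ and using (10),
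$$\mathbb EA(\tilde x)\le\frac2s\,\mathbb E\big[2G(\tilde x)+2\Gamma+A(\tilde x)\big].$$
By the choice of $s$, this says $\mathbb EA(\tilde x)\le\theta\,\mathbb EG(\tilde x)+\theta\Gamma$. ∎

**Lemma 4.** *For any moderate $\eta$, Algorithm 1 with a suitable moderate $\zeta$ and $O(\Lambda)$ passes returns $\hat x$ with $\mathbb EF(\hat x)\le F_{\min}+\eta$.*

*Proof.* By (9), (10) and the definition of $\Xi$,
$$\Psi\ge F_{\min}-(1-2\theta)(\Gamma+\Xi)+\theta G\qquad\text{on }X. \tag{12}$$
Let $x^\circ$ minimize $\Psi$ on $X$, and put $y_i^\circ=y_i(x^\circ)$. Replacing each $g_i$ in (7) by its linearization at $x^\circ$ does not change the minimum value. The optimality condition in (6) gives, for $x\in X$,
$$a_i(x)+g_i(x^\circ)+\langle\nabla g_i(x^\circ),x-x^\circ\rangle\le t_{i,y_i^\circ}(x).$$
By (5), the new model in step 5 satisfies
$$m_i\ge\tfrac12\ell_i+\tfrac12t_{i,y_i^\circ}-C\delta\|\hat y_i-y_i^\circ\|^2.$$
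The new gap $\Gamma^+$ therefore obeys
$$\Gamma^+\le F_{\min}-\Psi(x^\circ)+\frac{C\delta}N\sum_i\|\hat y_i-y_i^\circ\|^2.$$
Strong convexity of $\Psi$ gives $\mathbb E\|\hat y_i-y_i^\circ\|^2\le2\zeta+4\zeta/\lambda$. Hence, by (12) and Lemma 3,
$$\mathbb E\Gamma^+\le(1-\theta)\Gamma+C\chi\zeta.$$
Since $\Psi(x^\circ)\le F_{\min}$, (12) also gives $\theta\,\mathbb EG(\hat x)\le\Gamma+\zeta$. Initially $\Gamma\le14\delta r^2$, by (5). Iterating proves the lemma. ∎

### 4.3. Acceleration

For Algorithm 2, let $x^\circ$ minimize $\Phi$ on $Z$, and put $\Delta=\Phi-\Phi(x^\circ)$ and $d_k=\|u_k-\bar x_k\|$.

**Lemma 5.** *Suppose that $\mathbb E\Delta(x_0)\le B$ and that, for every $k$,*
$$\mathbb E[\Phi(u_k)-\Phi_k(u_k)]\le\frac\tau{32}\big(\mathbb E\Delta(u_k)+2B\big), \tag{13}$$
$$\Phi(x_{k+1})-\Phi(u_k)\le\frac{\tau B}{32},\qquad \nu D\|x_{k+1}-u_k\|\le\frac B{32}. \tag{14}$$
*Then the output has expected gap at most $B/2$, and $\sum_k\mathbb Ed_k^2\le n\tau^3D^2$. If $\Phi_k=\Phi$, the statement also holds pathwise.*

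*Proof.* Let $x_k^\circ=(1-\tau)x_k+\tau x^\circ\in Y_k$. Strong convexity of $J_k$ gives
$$\Phi_k(u_k)+\frac\nu2d_k^2+\frac\nu2\|u_k-x_k^\circ\|^2\le(1-\tau)\Phi_k(x_k)+\tau\Phi_k(x^\circ)+\frac{\nu\tau^2}2\|z_k-x^\circ\|^2.$$
The set $Y_k$ has diameter at most $\tau D$. So replacing $u_k$ by $x_{k+1}$ in the third term costs at most $\tau B/32$, and $\|x_{k+1}-x_k^\circ\|=\tau\|z_{k+1}-x^\circ\|$.

Put $E_k=\mathbb E\Delta(x_k)$ and $V_k=\frac{\nu\tau^2}2\mathbb E\|z_k-x^\circ\|^2$. By (13) and (14),
$$\Big(1-\frac\tau{32}\Big)E_{k+1}+V_{k+1}+\frac\nu2\mathbb Ed_k^2\le(1-\tau)E_k+V_k+\frac{\tau B}8.$$
Either value of the maximum defining $\nu$ gives $V_0\le B$. Summing,
$$\frac{31\tau}{32}\sum_{k=1}^nE_k+\frac\nu2\sum_{k=0}^{n-1}\mathbb Ed_k^2\le2B+\frac{n\tau B}8\le\frac{n\tau B}4.$$
The claims follow from convexity and $\nu\ge B/(\tau D)^2$. ∎

Condition (14) only requires an accurate solution of the subproblem. If $J_k(x_{k+1})\le J_k(u_k)+\eta$ and $\Phi-J_k$ is $L$-Lipschitz on $Y_k$, then
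$$\|x_{k+1}-u_k\|\le\sqrt{2\eta/\nu},\qquad \Phi(x_{k+1})-\Phi(u_k)\le\eta+L\sqrt{2\eta/\nu}.$$
In both applications $L,\nu,\tau,B,D$ are moderate, so a moderate $\eta$ ensures (14).

To reach this accuracy we use short steps. Let $J$ be continuous and $\nu$-strongly convex on a compact convex set $Y$ of diameter at most $D$, with minimizer $u$. A *$(\rho,\eta_0)$-step* takes a compact convex $Y'\subseteq Y$ and $x\in Y'$, and returns $x'\in Y'$ with
$$J(x')\le J(v)+\frac\nu4\|v-x\|^2+\eta_0\qquad\text{for all }v\in Y'\cap\mathbb B(x,\rho).$$

**Lemma 6.** *Let $\bar x\in Y$ satisfy $J(\bar x)-J(u)\le H$. Let $\eta\le\min\{H,\nu\rho^2/32\}$ and $\eta_0\le\eta\rho/(8\rho+64D)$. Then a point with $J(x)\le J(u)+\eta$ can be found, without knowing $\|u-\bar x\|$, in*
$$O\big((1+\|u-\bar x\|/\rho)\log(2H/\eta)\big)$$
*such steps.*

*Proof.* For $s=\rho,2\rho,4\rho,\dots$, let $Y'=Y\cap\mathbb B(\bar x,s)$, let $u'$ minimize $J$ on $Y'$, and put $\beta=\rho/(2s)$. Taking $v=(1-\beta)x+\beta u'$ shows that one step gives
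$$J(x')-J(u')\le(1-\beta/2)\big(J(x)-J(u')\big)+\eta_0.$$
Run $\lceil(2/\beta)\log(2H/\eta)\rceil$ steps from $\bar x$. As long as $s\le\rho+8D$, the result $x$ has gap at most $\eta$ on $Y'$, and thus $\|x-u'\|\le\rho/4$.

Stop if $\|x-\bar x\|\le s/2$. In that case $u'$ is interior to the ball, so $u'=u$. The test succeeds once $s\ge4\|u-\bar x\|$. Hence the last $s$ is at most $\max\{\rho,8\|u-\bar x\|\}$, and the step counts sum geometrically. ∎

### 4.4. Minimizing the surrogate with idling

**Lemma 7.** *For moderate $\zeta$, steps 4 and 5 of Algorithm 1 can be carried out with $O(\Lambda^3/p)$ rounds and $O(N\Lambda^3)$ activations in expectation.*

*Proof.* **Computing $y_i(x)$.** An evaluation at $w$ provides the upper model
$$f_i\le T_{i,w}+\|\cdot-w\|^{q+1}\le f_i+2\|\cdot-w\|^{q+1}. \tag{15}$$
Minimizing (6) with this model in place of $f_i$, for any $w\in W$, gives gap at most $2(4r)^{q+1}$. The same operation on $Y'\subseteq W$ is an $(r/8,0)$-step from $w$ with $\nu=\delta$. By Lemma 6, any set of nodes can therefore approximate their points $y_i(x)$ to moderate accuracy in $O(\Lambda)$ parallel rounds. This implements step 5.

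**Sampling.** Put $e_i=g_i/2$. These functions are convex, have $(\delta/2)$-Lipschitz gradients, and are $(3\delta r/2)$-Lipschitz on $X$. Hence the known set
$$Z=\{x\in X:\ h(x)\le\min_Xh+3\delta r^2\}$$
contains the minimizer $x^\circ$ of $\Psi$, and $\Psi-\Psi(x^\circ)\le6\delta r^2$ on $Z$.

Run Algorithm 2 with $\Phi=\Psi$, $\mu=\lambda$, $D=2r$ and $\tau=p/96$. Start from $B=6\delta r^2$ and halve $B$ after each epoch until $B\le\zeta$. This takes $O(\Lambda)$ epochs.

At the start of an epoch, all nodes compute vectors $v_i$ with $\|v_i-\nabla e_i(x_0)\|^2\le\delta B$. Put $\hat e_i=e_i-\langle v_i,\cdot\rangle$ and
$$\Phi_k=h+\frac1N\sum_i\langle v_i,\cdot\rangle+\frac1{pN}\sum_{i\in S_k}\hat e_i.$$
This function is convex and has conditional mean $\Psi$.

**Verification of (13).** Let $u^{i,0}$ and $u^{i,1}$ be the values of $u_k$ when node $i$ is forced out of and into $S_k$, respectively. By strong convexity of the two objectives and convexity of $\hat e_i$,
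$$pN\nu\|u^{i,0}-u^{i,1}\|^2\le\hat e_i(u^{i,0})-\hat e_i(u^{i,1})\le\|\nabla\hat e_i(u^{i,0})\|\,\|u^{i,0}-u^{i,1}\|.$$
The middle term is thus at most $\|\nabla\hat e_i(u^{i,0})\|^2/(pN\nu)$. The event $i\notin S_k$ has probability $1-p$, is independent of $u^{i,0}$, and implies $u_k=u^{i,0}$. Therefore
$$
\begin{aligned}
\mathbb E[\Phi(u_k)-\Phi_k(u_k)]&=\frac{1-p}N\sum_i\mathbb E\big[\hat e_i(u^{i,0})-\hat e_i(u^{i,1})\big]\\
&\le\frac1{pN^2\nu}\sum_i\mathbb E\|\nabla\hat e_i(u_k)\|^2.
\end{aligned}
$$
Smoothness and convexity of the $e_i$, with optimality of $x^\circ$, give
$$\frac1N\sum_i\|\nabla e_i(x)-\nabla e_i(x^\circ)\|^2\le\delta\,\Delta(x)\qquad(x\in Z).$$
So the left side of (13) is at most $3\delta(\mathbb E\Delta(u_k)+2B)/(pN\nu)$. Since $\nu\ge\delta/(N\tau^2)$ and $p=96\tau$, condition (13) holds.

**Finding $x_{k+1}$.** Let $\omega=1+|S_k|/(pN)$. To take a step from $x$, each $i\in S_k$ evaluates at a point within $\xi$ of $y_i(x)$, where $\xi$ is a moderate tolerance. Substituting (15) in (6) gives a known function $U_i$. As $y_i$ is $1$-Lipschitz,
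$$g_i(v)\le U_i(v)\le g_i(v)+2^{q+1}\big(\|v-x\|^{q+1}+\xi^{q+1}\big).$$
The center minimizes $J_k$ on $Y'$ with $U_i$ in place of $g_i$. The result satisfies
$$J_k(x')\le J_k(v)+2^q\omega\big(\|v-x\|^{q+1}+\xi^{q+1}\big)\qquad(v\in Y').$$
Because $\tau^{1/\sigma}\le1/\chi$, we have $\nu\ge\lambda/\tau^2\ge(\tau^{3/2}r)^{q-1}$. So this is a $(\rho,2^q\omega\xi^{q+1})$-step with $\rho=\tau^{3/2}r/(16\omega)$, and it takes $O(\Lambda)$ rounds.

On $Z$, the function $h$ varies by at most $3\delta r^2$, while $J_k-h$ and $\Phi-J_k$ have known moderate Lipschitz bounds. Lemma 6 thus ensures (14) within $O(\Lambda^2\omega\gamma_k)$ rounds, where $\gamma_k=1+d_k/(\tau^{3/2}r)$. Each round has at most $pN\omega$ activations.

Since $pN\ge1$, we have $\mathbb E\omega^4=O(1)$. Lemma 5 gives $\sum_k\mathbb E\gamma_k^2=O(n)=O(1/p)$. Finally, $\omega\gamma_k\le\omega^2\gamma_k\le\omega^4+\gamma_k^2$. An epoch therefore uses $O(\Lambda^2/p)$ rounds and $O(N\Lambda^2)$ activations in expectation. ∎

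### 4.5. Proof of Theorem 1

All nodes first evaluate at $0$. Form $\ell=\frac1N\sum_i\ell_{i,0}$ as in Section 3, but for the ball $\mathbb B(0,1)$. By (5), $f-14\le\ell\le f$ on this ball. The convex set
$$Z=\Big\{x\in\mathbb B(0,1):\ \ell(x)\le\min_{\mathbb B(0,1)}\ell+14\Big\}$$
therefore contains $x^\star$, and $f\le f(x^\star)+28$ on $Z$.

Run Algorithm 2 on $Z$ with $\Phi_k=\Phi=f$, $\mu=0$, $D=2$ and $\tau=\tau_0$. Start from $B=28$ and halve $B$ until $B\le\epsilon$. In each of these $O(\Lambda)$ epochs, (3) gives $\nu\ge\epsilon/(4\tau_0^2)\ge\lambda$.

Find $x_{k+1}$ by Lemma 6 with $\rho=r$ and $H=28$. To take an $(r,\eta_0)$-step from $x$, it suffices to minimize $J_k$ on $Y'\cap\mathbb B(x,r)$ to accuracy $\eta_0$. This is a problem of the form (4), for which we call Algorithm 1.

Suppose that every call reaches accuracy $\eta_0$. By Lemma 5, the final output is an $\epsilon$-solution. By the same lemma and the Cauchy–Schwarz inequality, $\sum_k(1+d_k/r)=O(1/\tau_0)$ in each epoch. The number of calls is then at most a known number $n_{\max}=O(\Lambda^2/\tau_0)$. We stop the method if it would exceed this number.

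By Lemma 4, each call can be given expected error at most $\alpha\eta_0/n_{\max}$. Markov's inequality and a union bound show that all calls succeed with probability at least $1-\alpha$.

By Lemmas 4 and 7, each call uses $O(\Lambda^4/p)$ rounds and $O(N\Lambda^4)$ activations in conditional expectation. The theorem follows from
$$\frac1{p\tau_0}=\kappa^\sigma,\qquad \frac N{\tau_0}=\max\{N,N^{1-\sigma}\kappa^\sigma\}. \qquad∎$$

## 5. LOWER BOUNDS AND THE IDLING THRESHOLD

The construction below combines the chain function of [7] with randomly hidden directions as in [10]. The bound on rounds is known for integer $q$ [8]. We include it because it follows from the same argument.

**Theorem 2.** *Let $q\ge2$, $\kappa\ge1$, and let $d$ be sufficiently large in terms of $q,N,\kappa$. Suppose that a randomized method returns an $\epsilon$-solution with probability at least $2/3$ on every problem of Section 2. Then its worst-case expected numbers of rounds and activations are at least $c\kappa^\sigma$ and $c(N+N^{1-\sigma}\kappa^\sigma)$, respectively.*

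*Proof.* **The term $N$.** Give one uniformly random node the cost $H\|x\pm v\|^2$, with a fixed unit vector $v$ and a random sign. Give all other nodes cost zero. These costs are admissible for every $H>0$. For large $H$, an $\epsilon$-solution determines the sign, so the special node must be activated with probability at least $1/3$. It occurs among the first $N/6$ activations with probability at most $1/6$. Thus the expected number of activations is at least $N/36$, and that of rounds is at least $1/3$.

It remains to treat rounds for $\kappa\ge C$ and activations for $\kappa\ge CN$. Set $b=1$ in the first case and $b=N$ in the second.

**The instance.** Let $T\ge2$ be even, and let $v_1,\dots,v_T$ be a uniformly random orthonormal family. Put $x_t=\langle v_t,x\rangle$, $x_{T+1}=0$, and
$$w_t(x)=x_t-x_{t+1}-\eta\|x\|,\qquad s=\tfrac12T^{-3/2},$$
where $0<\eta\le T^{-1/2}$. If $b=1$, every node holds all indices $t$. If $b=N$, each index is held by one independent uniformly random node. Denoting by $I_i$ the indices held by node $i$, define
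$$f_i(x)=c_0\Big[\sum_{t\in I_i}(w_t)_+^{q+1}+2^{q+1}\eta\|x\|^{q+1}-\frac{(q+1)s^q}b\,x_1\Big].$$

Since $q\ge2$, we have $\sum_t(w_t)_+^q\le(2\|x\|)^q$. The Hessian of the first term is therefore at least $-(q+1)2^q\eta\|x\|^{q-1}I$. That of the second is at least $(q+1)2^{q+1}\eta\|x\|^{q-1}I$. Hence $f_i$ is convex.

On the shell $1/2\le\|x\|\le2$, the map $x\mapsto(w_t)_t$ has derivatives up to order $\bar q+1$ bounded by $C$, because $\eta\sqrt T\le1$. The $\bar q$-th derivative of $w\mapsto\sum_{t\in I_i}(w_t)_+^{q+1}$ is diagonal and Hölder with constant $C$. By the chain rule, $D^{\bar q}f_i$ is bounded and Hölder on the shell, with constants $Cc_0$. It is homogeneous of degree $q+1-\bar q$, so the Hölder bound extends to $\mathbb R^d$. A small constant $c_0$ thus gives $M\le1$.

**The gap.** For $x\ne0$, the bound on $\sum_t(w_t)_+^q$ shows that the component of $\nabla f(x)$ orthogonal to $\operatorname{span}\{v_t\}$ is a positive multiple of the corresponding component of $x$. So the minimizers of the coercive function $f$ lie in this span. There, as $\eta\to0$, the convex function $bf/c_0$ converges locally uniformly to
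$$\sum_{t=1}^T\Big[(x_t-x_{t+1})_+^{q+1}-(q+1)s^q(x_t-x_{t+1})\Big].$$
The limit has a unique minimizer, at which all differences equal $s$. Its norm is at most $1/2$ and its value is $-qTs^{q+1}$. Hence $\|x^\star\|\le1$ for small $\eta$, and $bf(x^\star)/c_0\to-qTs^{q+1}$.

Suppose that $x_{T/2+1}\le\eta\|x\|$. Then $x_1\le\sum_{t\le T/2}w_t+T\eta\|x\|$, and so
$$\frac b{c_0}f(x)\ge-\frac{qT}2s^{q+1}+\eta\big(\|x\|^{q+1}-(q+1)s^qT\|x\|\big).$$
The last bracket is bounded below uniformly in $x$. For $\eta$ small in terms of $q,T,N$, every such $x$ therefore has gap at least $cT^{-1/\sigma}/b$. Choose an even $T$ of order $(\kappa/b)^\sigma$ for which this exceeds $\epsilon$.

**Information.** Fix the method's random choices, and follow it for at most $NT$ activations. Consider a modified run with a counter $j$, initially $0$. Answers are computed with all terms $t\ge j+2$ deleted. The counter increases by one after any round in which a holder of index $j+1$ works.

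Given the holders, the event that the counter equals $j$ at a given round, and the queries in that round, depend only on $v_1,\dots,v_{j+1}$. By Chebyshev's inequality, for a nonzero query or output $x$ and each $t\ge j+2$,
$$\mathbb P\big(|x_t|\ge\eta\|x\|/2\big)\le\frac4{\eta^2(d-T)}.$$
For large $d$, with probability at least $23/24$ none of these events occurs. The deleted terms then vanish near every nonzero query, and their derivatives up to order $\bar q$ vanish at $0$. So the true and modified runs coincide, and an output produced while $j<T/2$ is not an $\epsilon$-solution.

For $b=1$, the counter grows by at most one per round. Hence at least $T/2$ rounds are used with probability at least $1/2$.

For $b=N$, call the rounds with a given counter value a phase. The holder of index $j+1$ has no influence on the answers until it works during phase $j$. That phase therefore ends within $N/16$ activations with probability at most $1/16$. Reaching $j=T/2$ within $NT/64$ activations requires at least $T/4$ such short phases among the first $T/2$. By Markov's inequality, this has probability at most $1/8$. Thus more than $NT/64$ activations are used with probability at least $2/3-1/8-1/24=1/2$.

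Averaging over the random instance completes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that at most $n$ nodes may work in each round, where $1\le n\le N$. Then the optimal worst-case expected number of rounds is, up to a factor $O(\log^6(2N\kappa))$,*
$$\kappa^\sigma\Big(1+\frac Nn\min\{N,\kappa\}^{-\sigma}\Big).$$

*Proof.* In Theorem 1, split each round with $a$ working nodes into $\lceil a/n\rceil$ rounds. Conversely, apply Theorem 2 and note that each round contains at most $n$ activations. ∎

Corollary 1 identifies the idling threshold. Up to logarithmic factors, increasing the working fraction beyond $\min\{N,\kappa\}^{-\sigma}$ brings no speedup. Below this fraction, the number of rounds is inversely proportional to the number of working nodes.

## 6. AN EXAMPLE: FAILURE OF SELF-BOUNDING

We now show why the analysis cannot rest on predicting $\nabla f_i(x)$ from an evaluation at $w$.

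**Proposition 1.** *Let $q>3$. For every $\eta\in(0,1]$ there are convex functions $\phi_\pm$ on $\mathbb R^2$ that satisfy the smoothness condition of Section 2 with $M\le C$ and coincide near $w=0$. At $x=(0,1)$ their gradients are at distance $2$, while for each function both Bregman divergences between $x$ and $w$ equal $\eta$.*

*Proof.* Fix a smooth $b$ supported in $[1/2,3/2]$, with $b(1)=1$ and $|b|,|b'|,|b''|\le\beta$. Put $k=\beta^2/(4\eta)$ and
$$\phi_\pm(s,t)=H(s^2+s^4)+ks^2t^2+\eta t^2+(|t|-2)_+^{q+1}\pm b(t)\sin s.$$
The polynomial part has degree $4\le\bar q$, so it does not affect $M$. Since $\beta|s|\le ks^2+\eta$, for $H\ge\beta$ we have
$$\partial_{tt}\phi_\pm\ge\eta+(|t|-2)_+^{q-1}\ge\frac\eta{10}(1+t^2),\qquad \partial_{ss}\phi_\pm\ge H(1+s^2),$$
$$(\partial_{st}\phi_\pm)^2\le(16k^2+\beta^2)(1+s^2)(1+t^2).$$
Both functions are thus convex for large $H$. Their values and gradients vanish at $w$, whereas $\phi_\pm(x)=\eta$ and $\nabla\phi_\pm(x)=(\pm1,2\eta)$. ∎

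Any prediction made from the derivatives at $w$ has error at least $1$ for one of the two functions, although the Bregman divergences are arbitrarily small. The error lies in a direction of very large curvature. In Lemma 2, such directions are accounted for by the known model $\ell_{i,w}$, so the original gradients never have to be predicted to this accuracy.

## 7. CONCLUSION

For convex costs of any smoothness order $q\ge2$, and a fusion center with unrestricted computation and messages, we determined the optimal numbers of rounds and activations in high dimension, up to logarithmic factors. One method attains both. For $\kappa\ge N$, a fraction of about $N^{-2/(3q+1)}$ of the nodes is necessary and sufficient to retain the optimal rate. Our results do not settle whether a polynomial-time center or a monotone schedule can attain these bounds. They also leave open the range $1<q<2$, where the proof of Lemma 2 does not apply.
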